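# Conditional Likelihood Is Inapproximable for Naive Bayes, and Hard for Every Large Connected Belief Net

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Greiner showed that it is NP-hard to fill in the CPtables of a given belief net structure so as to maximize the conditional likelihood of a sample of queries. We strengthen this theorem in two ways, using only binary variables. First, we determine how well the task can be approximated on naive Bayes nets. Answering every query with probability 1/2 earns an average log score of $-\ln 2$. For every fixed $\delta>0$, it is NP-hard to exceed this score by more than $m^{-2+\delta}$ on a sample of $m$ queries, even when scores arbitrarily close to the perfect score 0 are possible. The exponent is optimal: an improvement of $1/(3m^2)$ can be found in polynomial time whenever any improvement exists. Second, we show that every structure with a large connected component is hard. Consequently, unless NP ⊆ P/poly, a class of structures closed under deleting nodes is tractable exactly when its components have bounded size.

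## 1 Introduction

A belief net is usually built in order to answer questions, such as how likely a disease is, given the tests that happen to have been run. A record of past questions and outcomes is then a natural training sample, and a natural goal is to give each recorded outcome high probability, conditional on its evidence. This is the "implicitly-labeled query" (ILQ) model of Zhou and Greiner [ZG99]. Their Theorem 3 states that finding the best CPtables for a given structure is NP-hard in this model.

That theorem leaves a practitioner two hopes. Tables that are merely good might be easy to find, even though the best ones are not. And the difficulty might be confined to contrived structures, so that naive Bayes nets, chains and trees are safe.

This paper shows that, in the worst case, both hopes fail. Section 2 defines the task and reviews earlier results. Section 3 proves our main theorem: on naive Bayes nets, no efficient learner can be relied on to do noticeably better than a coin, unless P = NP. It also gives the algorithm that matches this bound. Section 4 gives a reduction that accepts *any* sufficiently large connected structure and makes it hard by the choice of sample alone. Section 5 uses this reduction to classify the tractable classes of structures.

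## 2 Framework

### 2.1 Belief Nets

All variables take values in $\{+1,-1\}$, abbreviated $\{+,-\}$. A *structure* $G$ is a directed acyclic graph on the variables. Paths, distances and components ignore the direction of the arcs.

The CPtable of a node has one *row* for each assignment to its parents. As in [ZG99], the *size* $D(G)$ is the total number of parameters, which here is the number of rows. A choice $\theta$ of CPtables defines a distribution $P_\theta$; see [Pea88].

We take all table entries to be positive. Tables with zeros are limits of positive ones, so allowing them (when every conditioning event retains positive probability) changes none of the suprema below.

### 2.2 The Learning Task

A *query* $\langle X=x;\,e\rangle$ consists of a value for one variable and *evidence* $e$, an assignment to some of the other variables. A *sample* $S$ is an explicit list of $m\ge1$ queries, with repetitions allowed. Put

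$$L_S(\theta)=\sum_{\langle X=x;\,e\rangle\in S}\ln P_\theta(X=x\mid e),\qquad \mathrm{adv}_S(\theta)=\frac{L_S(\theta)}{m}+\ln 2 .$$

Thus $L_S/m$ is the empirical conditional log likelihood of [ZG99, Equation 3], and the *advantage* $\mathrm{adv}_S$ is the amount by which it exceeds the score of uniform tables. The best advantage, $\mathrm{adv}^*_S=\sup_\theta \mathrm{adv}_S(\theta)$, lies in $[0,\ln 2]$. It equals $\ln 2$ exactly when all the recorded outcomes can simultaneously be given probability arbitrarily close to 1.

The learner receives $G$ and $S$ and returns rational tables. Its running time is measured in terms of $D(G)$ and $m$. The model of [ZG99] also permits several query variables at once; our lower bounds do not need this.

### 2.3 Contrast with Other Results

The closest results are Theorem 3 of [ZG99] and its versions for classifiers in [GZ02, GSSZ05]. These concern exact maximization, and they leave the reduction free to choose the structure. For the squared error of explicitly labeled queries, [GGS97, Theorem 6] rules out approximation within some sufficiently small additive constant, again for a structure chosen by the reduction. Valtorta and Loveland [VL92] show that choosing parameters to agree with given test cases can be intractable even for trees.

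More recently, Foroughmand-Araabi and Goliaei [FG26] studied the ordinary likelihood of a fixed phylogenetic tree with symmetric binary channels. They give an approximation scheme, and they rule out a fully polynomial one unless RP = NP. Like their reduction, our Section 4.3 expands the logarithm for weak correlations and uses the fact that correlations factor across a cut of a tree.

On the positive side, with *complete* data, maximizing conditional likelihood for naive Bayes, its tree-augmented version [FGG97] and many other structures is logistic regression, a concave problem [WGR+03, RWG+05]. We use the same standard log-odds coordinates. With missing values, logistic regression with one weight per attribute value is still concave, and it contains naive Bayes. The hardness in Section 3 therefore comes from having to return a belief net, in the spirit of the representation-dependent results of [PV88].

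## 3 Learning Naive Bayes Nets

In this section the structure is naive Bayes: a root $C$ is the only parent of every other node, or *attribute*. Every query asks about $C$, and we write it as $\langle c;\,e\rangle$.

**Theorem 1** *Consider naive Bayes structures over binary variables.*

*(a) For each fixed $\delta\in(0,1]$, it is NP-hard to distinguish samples with $\mathrm{adv}^*_S=\ln 2$ from samples with $\mathrm{adv}^*_S\le m^{-2+\delta}$. It is also NP-hard to find tables with advantage greater than $m^{-2+\delta}$, given that $\mathrm{adv}^*_S=\ln 2$.*

*(b) A polynomial-time algorithm finds tables with advantage at least $1/(3m^2)$ whenever $\mathrm{adv}^*_S>0$.*

In particular, uniform tables come within $\ln 2$ of the best conditional log likelihood, and achieving any smaller constant is NP-hard.

### 3.1 Weights and Margins

Write $F^v$ for the observation $F=v$, and define

$$b=\ln\frac{P(C=+)}{P(C=-)},\qquad w(F^v)=\ln\frac{P(F=v\mid C=+)}{P(F=v\mid C=-)} .$$

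We regard $b$ as one more coordinate of the *weight vector* $w$. The posterior log odds given $e$ are $s(e)=b+\sum_{F^v\in e}w(F^v)$. The *margin* of $\langle c;e\rangle$ is $t=c\,s(e)$, and this query has probability $1/(1+e^{-t})$. So if the margins are $t_1,\dots,t_m$, then

$$\mathrm{adv}_S=\frac1m\sum_{j=1}^m\Big(\frac{t_j}{2}-\ln\cosh\frac{t_j}{2}\Big).\tag{1}$$

Let $K$ be the set of real vectors $w$ such that $w(F^+)\,w(F^-)\le0$ for every attribute $F$. It is closed under multiplication by any real number.

**Lemma 1** *$\mathrm{adv}^*_S$ is the supremum of (1) over $w\in K$.*

*Proof.* If one value of $F$ is more likely under $C=+$ than under $C=-$, then the other is less likely. So all tables give vectors in $K$.

Conversely, suppose $\alpha>0>\beta$. Then $q=(1-e^\beta)/(e^\alpha-e^\beta)$ lies in $(0,1)$ and satisfies $e^\alpha q+e^\beta(1-q)=1$. The rows $(q,1-q)$ for $C=-$ and $(e^\alpha q,\,e^\beta(1-q))$ for $C=+$ have weights $\alpha,\beta$. Any $b$ is realizable, so the realizable vectors are dense in $K$. Finally, (1) is continuous. ∎

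**Example 1** *These sign constraints already give a constant gap when each query observes at most three attributes. Given a 3-CNF formula, use one attribute per variable. For each clause, include $\langle +;e\rangle$, where $e$ lists its literals, together with $\langle -;\emptyset\rangle$.*

*Given a satisfying assignment, set $b=-1$, and give true literals weight 2 and false literals weight 0. All margins are positive, so scaling up shows that $\mathrm{adv}^*_S=\ln2$.*

*Conversely, given $w\in K$, call $F$ true if $w(F^+)>0$. False literals have weight at most 0, so a falsified clause has $s(e)\le b$, and the probabilities of its two queries have product at most $1/4$. It is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a $1/8-\varepsilon$ fraction of the clauses [Hås01]. The latter have $\mathrm{adv}^*_S\le(7/8+\varepsilon)\ln 2$.* ∎

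In this example the learner still profits from satisfying most of the clauses. To remove that profit, we will make the margins nearly cancel and apply the next lemma. The argument does not use the PCP theorem.

**Lemma 2** *If $\sum_j t_j\le\eta\sum_j|t_j|$ with $0\le\eta<1$, then (1) is at most $\eta^2$.*

*Proof.* Expression (1) is at most the average of $\eta u_j-\ln\cosh u_j$, where $u_j=|t_j|/2$. The function $\eta u-\ln\cosh u$ is maximized at $\tanh u=\eta$, where its value is

$$\tfrac12\big[(1+\eta)\ln(1+\eta)+(1-\eta)\ln(1-\eta)\big]\le\tfrac12\big[(1+\eta)\eta-(1-\eta)\eta\big]=\eta^2 .\qquad∎$$

### 3.2 The Reduction

We reduce from monotone one-in-three satisfiability, which is NP-complete [GJ79, problem LO4]. An instance is a list of triples of distinct 0/1 variables $x_i$. A solution makes exactly one variable in each triple equal to 1.

Create attributes $U_1,U_2$, and attributes $A_i,B_i,Y_i,Z_i$ for each $x_i$. The following evidence sets are the *tests*:

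- $\{U_1^+\}$ and $\{U_2^+\}$;
- $\{A_i^+,Y_i^+\}$, $\{Y_i^+,Z_i^+\}$ and $\{Z_i^+,A_i^-\}$, for each $i$;
- $\{B_i^-\}$ and $\{U_1^+,A_i^+,B_i^+\}$, for each $i$;
- $\{A_i^+,A_j^+,A_k^+\}$, for each triple $\{x_i,x_j,x_k\}$.

Let $r$ be the number of tests, and let $\rho=\rho(w)$ be the maximum of $|s(e)|$ over the tests $e$.

**Lemma 3** *If the instance has a solution, then some $w\in K$ has $b=-1$ and $\rho=0$. Otherwise, every $w\in K$ has $|b|\le9\rho$.*

*Proof.* Given a solution, set $b=-1$ and

$$w(U_1^+)=w(U_2^+)=w(B_i^-)=1,\qquad w(B_i^+)=-x_i,$$
$$w(A_i^+)=w(Z_i^+)=x_i,\qquad w(A_i^-)=w(Y_i^+)=1-x_i .$$

Set the other weights to 0. Then $w\in K$, and $s(e)=0$ for every test.

Conversely, suppose $w\in K$ has $|b|>9\rho$. Rescale it so that $b=-1$, and hence $\rho<1/9$. Write $a_i=w(A_i^+)$.

The test $\{B_i^-\}$ gives $w(B_i^-)>0$, so $w(B_i^+)\le0$. Therefore

$$a_i\ \ge\ a_i+w(B_i^+)=s(\{U_1^+,A_i^+,B_i^+\})-s(\{U_1^+\})\ \ge\ -2\rho .$$

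Also,

$$a_i+w(A_i^-)-1=s(\{A_i^+,Y_i^+\})-s(\{Y_i^+,Z_i^+\})+s(\{Z_i^+,A_i^-\})\ \ge\ -3\rho .$$

If $a_i>0$ then $w(A_i^-)\le0$, and so $a_i\ge1-3\rho$.

Set $x_i=1$ exactly when $a_i>0$. For each triple, $a_i+a_j+a_k$ is within $\rho$ of 1. If none of its variables were 1, this sum would be at most 0. If two or more were 1, it would be at least $2(1-3\rho)-2\rho>1+\rho$. So $x$ is a solution. ∎

*Proof of Theorem 1(a).* Let $M=(160r^2)^{\lceil2/\delta\rceil}$. For each test $e$, create $M$ attributes $F_1,\dots,F_M$ used by that test alone. Write $p_j=w(F_j^+)$, $q_j=w(F_j^-)$ and $g=w(U_1^+)+w(U_2^+)$. The *block* of $e$ consists of the following queries.

| Query | Margin |
|---|---|
| $\langle +;\ e\cup\{F_j^+\}\rangle$, for $j=1,\dots,M$ | $s(e)+p_j$ |
| $\langle -;\ \{F_1^+,\dots,F_M^+\}\rangle$ | $-b-\sum_j p_j$ |
| $\langle -;\ e\cup\{F_j^-\}\rangle$, for $j=1,\dots,M$ | $-s(e)-q_j$ |
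| $\langle +;\ \{U_1^+,U_2^+,F_1^-,\dots,F_M^-\}\rangle$ | $b+g+\sum_j q_j$ |

The sample $S$ consists of all the blocks. It has $m=2r(M+1)$ queries, which is polynomial for fixed $\delta$.

Suppose the instance has a solution. Take the vector from Lemma 3, which has $g=2$, and extend it by $p_j=1/(2M)$ and $q_j=-1/(2M)$ in every block. It remains in $K$. The four kinds of margin are $1/(2M)$, $1/2$, $1/(2M)$ and $1/2$. All are positive, so scaling up $w$ and applying Lemma 1 gives $\mathrm{adv}^*_S=\ln2$.

Now suppose there is no solution, and let $w\in K$. The margins of each block sum to $g$. By Lemma 3,

$$g=s(\{U_1^+\})+s(\{U_2^+\})-2b\le20\rho,$$

so $\sum_j t_j\le20r\rho$. Choose a test $e$ with $|s(e)|=\rho$. The margins in the first two lines of its block sum to $Ms(e)-b$, so $\sum_j|t_j|\ge(M-9)\rho$. Lemma 2 therefore applies with

$$\eta=\frac{20r}{M-9}\le\frac{40r}{M+1}=\frac{80r^2}{m}\le\tfrac12\,m^{-1+\delta/2}.$$

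Hence $\mathrm{adv}^*_S\le\frac14m^{-2+\delta}$.

The advantage of given naive Bayes tables can be evaluated to any inverse-polynomial accuracy in polynomial time. A learner that exceeds $m^{-2+\delta}$ whenever $\mathrm{adv}^*_S=\ln2$ would therefore distinguish the two cases. ∎

### 3.3 A Matching Algorithm

*Proof of Theorem 1(b).* The sum $\sum_j t_j$ is a linear form in $w$ with integer coefficients. If it is identically zero, then (1) gives $\mathrm{adv}^*_S=0$.

Otherwise, choose a coordinate with a nonzero coefficient. Set it to $\omega=\pm2/m$, with the sign of that coefficient, and set the other coordinates to 0. Then $\sum_j t_j\ge2/m$ and every $|t_j|\le2/m$. Since $\ln\cosh u\le u^2/2$, expression (1) is at least $1/m^2-1/(2m^2)=1/(2m^2)$.

To obtain tables, compute a rational $\kappa$ with $|\ln\kappa-\omega|\le1/(24m^2)$; note that $\kappa<8$.

- If the chosen coordinate is $b$, use prior odds $\kappa$.
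- If it is $w(F^v)$, put $P(F=v\mid C=-)=\gamma$ and $P(F=v\mid C=+)=\kappa\gamma$, where $\gamma=1/(200m^2)$. The other weight of $F$ then has absolute value at most $8\gamma/(1-8\gamma)\le1/(24m^2)$.

Make all remaining rows uniform. Each margin is within $1/(12m^2)$ of its intended value, and each term of (1) is 1-Lipschitz in its margin. So the advantage is at least $1/(3m^2)$. ∎

## 4 Learning with an Arbitrary Structure

We now ask whether a different structure could avoid the difficulty. From here on, as in [ZG99], different queries may ask about different variables.

**Theorem 2** *There are a constant $c$ and a polynomial-time reduction with the following property. Its input is a 3-CNF formula $\varphi$ of length $\ell\ge2$, together with any structure $G$ that has a component of size at least $\ell^c$. Its output is a sample $S$ for $G$. From any tables $\theta$ with $L_S(\theta)\ge\sup L_S-1$, one can decide in polynomial time whether $\varphi$ is satisfiable.*

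The task is thus NP-hard for Markov chains, for tree-augmented naive Bayes nets, and for the "reverse" naive Bayes nets of [ZG99, Example 4]. It is NP-hard even for complete graphs, although their exponentially large tables count toward the input size.

We first show that the sample can select a part of $G$ and fix some of its rows. We then treat nodes with many parents, and suitable subtrees. Finally, we show that a large component contains one of these or a naive Bayes net.

### 4.1 Pinning Rows

A *pinned problem* consists of a structure $H$, a sample $S$ for $H$, and prescribed values for some rows. The prescribed entries are positive multiples of $1/Q$, for an integer $Q$. Let $L^*$ be the supremum of $L_S$ over the tables that obey these pins. Using queries to dictate table entries is an idea from [GGS97]; we need a quantitative version for the log score.

**Lemma 4** *Suppose we are given a pinned problem on an induced subgraph $H$ of $G$, and an integer $k\ge1$. In time polynomial in $D(G)$, $m$, $Q$ and $k$, we can construct a sample $S'$ for $G$ with the following property. Any $\theta$ with $L_{S'}(\theta)\ge\sup L_{S'}-1$ yields, in polynomial time, tables for $H$ that obey the pins and have $L_S\ge L^*-2/k$.*

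*Proof.* We may assume that $Q$ is even. Pin every row of every node outside $H$ to $(1/2,1/2)$, and add to each query the evidence that all these nodes equal $+$. Identify each row of $H$ with the row of $G$ in which all outside parents equal $+$. The queries then have the same probabilities in $G$ as in $H$. So we may assume $H=G$.

Let $D=D(G)$ and $W=12m^2QDk$. For each row $(V,u)$ pinned to a distribution $\pi$, and each value $v$, add $W\pi_v$ copies of $\langle V=v;\ \mathrm{parents}(V)=u\rangle$. Call the resulting sample $S_1$. Then

$$L_{S_1}(\theta)=L_S(\theta)+h_0-W\sum_{\text{pinned rows}}\mathrm{KL}(\pi\,\|\,\theta_{V\mid u}),$$

where $h_0$ does not depend on $\theta$.

Let $\theta^\circ$ be $\theta$ with its pinned rows reset to their prescribed values. For a pinned row, put $y_v=\ln(\theta_{v\mid u}/\pi_v)$ and $d=\max_v|y_v|$. Resetting changes the log probability of any complete assignment, and hence of any event, by at most $\sum d$, where the sum is over pinned rows. So $L_S(\theta)\le L_S(\theta^\circ)+2m\sum d$.

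We have $e^y-1-y\ge\frac13\min(y^2,|y|)$ for all real $y$. For $|y|\le1$ this follows from $e^y\ge1+y+y^2/2+y^3/6$, and convexity extends it to $|y|>1$. With $\alpha=6mQ/W\le1$, we obtain

$$\mathrm{KL}(\pi\,\|\,\theta_{V\mid u})=\sum_v\pi_v(e^{y_v}-1-y_v)\ge\frac{\min(d^2,d)}{3Q}\ge\frac{\alpha d-\alpha^2}{3Q}.$$

Each pinned row therefore satisfies $2md-W\cdot\mathrm{KL}\le2m\alpha=1/(Dk)$. Summing over the rows gives

$$L_{S_1}(\theta)\le L_S(\theta^\circ)+h_0+1/k .$$

On the other hand, $\sup L_{S_1}\ge L^*+h_0$. Let $S'$ consist of $k$ copies of $S_1$. If $\theta$ is within 1 of optimal for $S'$, then it is within $1/k$ of optimal for $S_1$, and so $L_S(\theta^\circ)\ge L^*-2/k$. ∎

Our next two constructions encode the quantity

$$\mathrm{val}(a)=\max_{z,z'\in\{\pm1\}^n}\ \sum_{i,j}a_{ij}z_iz'_j$$

for a nonzero matrix $a\in\{-1,0,1\}^{n\times n}$, where $n\ge2$. By bilinearity, the maximum over $z,z'\in[-1,1]^n$ is the same.

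Deciding whether $\mathrm{val}(a)$ reaches a given integer is NP-hard, by a standard argument (cf. [AN06]). If $a$ is the signed edge-vertex incidence matrix of a graph, padded with zeros, then $\mathrm{val}(a)=\max_{z'}\sum_{uv\in E}|z'_u-z'_v|$. This is twice the size of a maximum cut.

### 4.2 A Node with Many Parents

**Lemma 5** *Let $h=\lceil\log_2n\rceil$, and let $H$ consist of a node $V$ and $4h+1$ parents of $V$, with any arcs among the parents. In polynomial time we can construct a pinned problem on $H$, with $Q=2$, such that $L^*=\tau+\beta\,\mathrm{val}(a)$ for explicit numbers $\tau$ and $\beta\ge1/(32n^4)$.*

*Proof.* Pin all rows of the parents to $(1/2,1/2)$, which makes the parents independent and uniform. Divide them into two groups of $2h$ nodes and one further node $J$. Choose distinct strings $c_1,\dots,c_n\in\{\pm\}^{2h}$, each with exactly $h$ minus signs; an $h$-bit string followed by its negation will do.

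The only unpinned rows of $V$ are

$$u_i=(c_i,\ -\cdots-,\ -)\qquad\text{and}\qquad u'_j=(-\cdots-,\ c_j,\ -).$$

Write $P(V=+\mid u_i)=(1+z_i)/2$ and $P(V=+\mid u'_j)=(1+z'_j)/2$. Pin the other rows to $(1/2,1/2)$.

Suppose evidence $e$ fixes some parents other than $J$. Let $R_e$ be the number of rows of $V$ consistent with $e$, and let $\sigma$ be the sum of the parameters $z_i,z'_j$ of the unpinned rows among them. All rows with $J=+$ are uniform, so

$$P(V=v\mid e)=\frac{1+v\sigma/R_e}{2},\qquad P(J=+\mid V=v,e)=\frac{1}{2(1+v\sigma/R_e)} .$$

Put $f(x)=-\ln(1-x^2)$. The first query, taken for both values of $v$, contributes $-2\ln2-f(\sigma/R_e)$. The second, taken for both values of $v$, contributes $-2\ln2+f(\sigma/R_e)$. We can thus add $f(\sigma/R_e)$ to the score with either sign.

Fixing both groups as in $u_i$ gives $\sigma/R_e=z_i/2$, and similarly for $u'_j$. Alternatively, fix to $-$ the minus positions of $c_i$ in the first group and those of $c_j$ in the second. This leaves $R=2^{2h+1}$ rows, of which only $u_i$ and $u'_j$ are unpinned. So there is a sample with $O(n^2)$ queries for which

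$$L_S=-m\ln2+\sum_if(z_i/2)+\sum_jf(z'_j/2)+\sum_{i,j}a_{ij}\,f\Big(\frac{z_i+z'_j}{R}\Big).$$

Here $8\le2n^2\le R\le8n^2$. We have $f''\ge2$ on $(-1,1)$, and $f''\le3$ on $[-1/4,1/4]$. The second derivative of $L_S$ in any one coordinate is therefore at least $1/2-3n/R^2>0$.

So $L^*$ is the maximum of this expression over the vertices of $[-1,1]^{2n}$. At a vertex, $f((z_i+z'_j)/R)=f(2/R)(1+z_iz'_j)/2$. The lemma follows with $\beta=f(2/R)/2\ge2/R^2$ and $\tau=-m\ln2+2nf(1/2)+\beta\sum_{i,j}a_{ij}$. ∎

### 4.3 Trees

Our subtrees may be oriented arbitrarily, so we need a way to send a signal along any path. A *parity tree* is a belief net whose underlying graph is a tree and in which

- each node without parents is a uniform sign, and
- each other node $V$ is the product of its parents and a noise sign $N_V$.

All these signs are independent.

Fix a path $V_0,\dots,V_k$ with $k\ge1$. A node of the path is a *head* if it has a parent on the path, and a *collider* if it has two. The *evidence of the path* sets to $+$ every collider and every off-path parent of a head.

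**Lemma 6** *In a parity tree, conditional on the evidence $e$ of a path, $V_k$ is uniform and*

$$\mathrm E[V_0\mid V_k=x,\ e]=x\prod_{\text{heads }V}\mathrm E[N_V].$$

*Proof.* Every node is uniform, since it is a product in which some parentless node occurs exactly once. Consider the non-heads of the path and the off-path parents of heads. Their sets of ancestors (themselves included) are pairwise disjoint and contain no head. So they are independent of each other and of the noises of the heads.

Condition on the off-path parents of heads being $+$, and on the noises of the heads. Let $R_1,\dots,R_q$ be the non-heads in path order. There is exactly one collider between $R_i$ and $R_{i+1}$, and it equals $\pm R_iR_{i+1}$. Every other node of the path equals some $\pm R_i$.

Requiring all colliders to be $+$ therefore has probability $2^{-(q-1)}$, whatever the noises are. It leaves two equally likely, opposite values of $(R_1,\dots,R_q)$. So given $e$, the noises keep their joint distribution, and $V_k$ is uniform and independent of them.

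Finally, multiply the defining equations of all the heads. Given $e$, this yields $V_0V_k=\prod_{\text{heads}}N_V$. ∎

Let $T$ be a subtree of $G$, not necessarily induced. Call a node of $T$ *clean* if some arc of $T$ enters it, and every arc of $G$ that enters it from a node of $T$ belongs to $T$.

**Lemma 7** *Suppose that deleting the arc $A\to B$ splits $T$ into two sides, each with at least $n+1$ clean nodes. Let $N$ be the number of nodes of $T$, and let $\lambda=1/(8n^2)$. In polynomial time we can construct a pinned problem on the subgraph induced by the nodes of $T$, with $Q=16n^2N$, such that*

$$\big|L^*+m\ln2-2\lambda\,\mathrm{val}(a)\big|\le\lambda/2 .$$

*For tables that obey the pins, $L_S$ can be evaluated in polynomial time.*

*Proof.* **Pins.** On each side, choose $n$ clean nodes other than $A$ and $B$. Call them *free*, and leave their rows unpinned. Let $\Pi_V$ be the product of the parents of $V$ in $T$, and let $\mu=1-\lambda/N$. Pin the other tables as follows.

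- A node with no parent in $T$ is uniform.
- The node $B$ has $P(B=v\mid\text{parents})=(1+\lambda v\Pi_B)/2$.
- Every other non-free node has $P(V=v\mid\text{parents})=(1+\mu v\Pi_V)/2$.

Because the free nodes are clean, every net that obeys the pins factors according to $T$. Inference in such a net takes polynomial time [Pea88].

Let $P_0$ be the distribution obtained by making $B$'s table uniform, and let $\mathrm E_0$ denote its expectation. Under $P_0$ the two sides are independent. Let $\Psi$ be the product of $B$ and its parents in $T$ other than $A$. On complete assignments,

$$P=P_0\cdot(1+\lambda A\Psi).\tag{2}$$

Under $P_0$ we may regard $\Psi$ as a new uniform parentless node that replaces $A$ as a parent of $B$, with $B$ the noiseless product of its parents. Call $A$ and $\Psi$ the *ports* of their sides.

**Sample.** For each free node, take the path from its port to that node. If the free node is not a head of this path, extend the path to one of its parents. The free node is now a head, and all other heads are strictly nearer the port.

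Let $X_i$ and $e_i$ be the last node and the evidence of the $i$th path on $A$'s side. Define $X'_j$ and $e'_j$ in the same way on $B$'s side. These involve only actual nodes of $T$. For every $a_{ij}\ne0$ and both $x=\pm1$, include the query

$$\langle X'_j=a_{ij}x;\ \ X_i=x,\ e_i,\ e'_j\rangle .$$

There are $m\le2n^2$ queries.

**Upper bound.** Fix arbitrary tables for the free nodes, and define

$$\alpha_i(x)=\mathrm E_0[A\mid X_i=x,e_i],\qquad \xi_j=\mathrm E_0[X'_j\mid e'_j],$$
$$\psi_j=\mathrm E_0[\Psi\mid e'_j],\qquad \kappa_j=\mathrm{Cov}_0(X'_j,\Psi\mid e'_j).$$

All four lie in $[-1,1]$. By (2) and the independence of the sides under $P_0$,

$$E_{ij}(x):=\mathrm E[X'_j\mid X_i=x,e_i,e'_j]=\xi_j+\frac{\lambda\alpha_i(x)\kappa_j}{1+\lambda\alpha_i(x)\psi_j}.\tag{3}$$

This is within $2\lambda^2$ of $\xi_j+\lambda\alpha_i(x)\kappa_j$. The log probability of the corresponding query is

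$$-\ln2+\ln\big(1+a_{ij}xE_{ij}(x)\big)\le-\ln2+a_{ij}xE_{ij}(x).$$

Summing over $x$ cancels $\xi_j$. With $\zeta_i=(\alpha_i(+)-\alpha_i(-))/2\in[-1,1]$, we get

$$L_S+m\ln2\le2\lambda\sum_{i,j}a_{ij}\zeta_i\kappa_j+4n^2\lambda^2\le2\lambda\,\mathrm{val}(a)+\lambda/2 .$$

**Lower bound.** Let $z,z'$ attain $\mathrm{val}(a)$. Give each free node $V$ the table $(1+\mu\sigma_Vv\Pi_V)/2$, for a sign $\sigma_V$. Under $P_0$, both sides are then parity trees.

Choose the signs in order of increasing distance from the ports. Each free node is the farthest head of its own path. So we can make the product of the $\sigma_V$ over the free heads equal $z_i$ on the $i$th path of $A$'s side, and $z'_j$ on the $j$th path of $B$'s side.

Lemma 6 now gives $\xi_j=\psi_j=0$, $\alpha_i(x)=xz_i\mu^{k_i}$ and $\kappa_j=z'_j\mu^{k'_j}$, where $k_i+k'_j\le N$. By (3), each query has log probability $-\ln2+\ln(1+y)$, with $y=\lambda a_{ij}z_iz'_j\mu^{k_i+k'_j}$. Since $\mu^N\ge1-\lambda$, and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we have $\ln(1+y)\ge\lambda a_{ij}z_iz'_j-2\lambda^2$. Summing gives $L_S+m\ln2\ge2\lambda\,\mathrm{val}(a)-\lambda/2$. ∎

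### 4.4 Finding a Hard Substructure

**Lemma 8** *Let $n\ge2$ and $h=\lceil\log_2n\rceil$. In any connected structure of size at least $2^{27}n^{20}$, we can find in polynomial time one of the following:*

1. *a node with at least $4h+1$ parents;*
2. *an induced naive Bayes structure with $n$ attributes;*
3. *a subtree and an arc as in Lemma 7.*

*Proof.* Suppose every node has at most $4h\le4n$ parents. Greedy coloring in topological order then uses at most $4n+1\le5n$ colors. If some node has at least $5n^2$ children, then $n$ of them share a color and so are pairwise nonadjacent. This is outcome 2.

Otherwise every degree is at most $\Delta=7n^2$. Put $q=2\Delta n$. Each table has at most $2^{4h}\le16n^4$ rows, so the number of nodes is at least $2^{23}n^{16}\ge2q^2\Delta^5$. We find a subtree $T$ with at least $q$ clean nodes, by breadth-first search from any root.

If some node is at distance $2q$ from the root, let $T$ be a shortest path to it. This path is induced, so every node entered by one of its $2q$ arcs is clean. There are at least $q$ such nodes.

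If not, some level $d$ contains at least $q\Delta^5$ nodes. A ball of radius 4 has at most $\Delta^5$ nodes, so we can greedily choose $q$ nodes of this level at pairwise distance at least 5. Let $T$ be the union of their paths to the root in the search tree.

Consider a chosen node $t$, its predecessor $t'$ in the search tree, and a node $u$ of $T$ adjacent in $G$ to $t$ or $t'$. Then $u$ is within distance 2 of $t$. Its level is at least $d-2$, so it is also within distance 2 of any chosen node whose path contains it. Hence $u$ lies on the path of $t$, which is induced. It follows that every arc between $\{t,t'\}$ and a node of $T$ belongs to $T$. Whichever of $t,t'$ is entered by the arc joining them is therefore clean. This gives $q$ distinct clean nodes.

In either case, root $T$ and take a deepest node whose subtree has at least $n+1$ clean nodes. That subtree has at most $\Delta n+1$ clean nodes, which leaves at least $\Delta n-1\ge n+1$ outside it. The arc joining the subtree to the rest of $T$ gives outcome 3. ∎

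*Proof of Theorem 2.* Reduce $\varphi$ both to a threshold question about $\mathrm{val}(a)$ and, using Theorem 1(a) with $\delta=1$, to a naive Bayes sample. That sample has $\sup L_S=0$ if $\varphi$ is satisfiable, and $\sup L_S\le1-m\ln2\le-1$ otherwise.

Choose $n$, polynomial in $\ell$, so that the sample uses at most $n$ attributes and $a$ can be padded to size $n\times n$. Choose $c$ so that $\ell^c\ge2^{27}n^{20}$ for all $\ell\ge2$.

Apply Lemma 8 to the large component of $G$. According to its outcome, use Lemma 5, the naive Bayes sample with no pins, or Lemma 7. In each case we obtain a pinned problem on an induced subgraph of $G$, with the following properties.

- Both $m$ and $Q$ are polynomially bounded.
- The values of $L^*$ for satisfiable and unsatisfiable $\varphi$ are separated by a known interval of length at least $1/(32n^4)$.
- For tables that obey the pins, $L_S$ can be evaluated to any inverse-polynomial accuracy in polynomial time.

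Apply Lemma 4 with $k=256n^4$, and output its sample. Tables within 1 of optimal for this sample determine $L^*$ to within $1/(128n^4)$, which decides $\varphi$. ∎

## 5 The Tractable Classes of Structures

**Theorem 3** *Let $\mathcal G$ be a class of structures that is closed under deleting nodes.*

*(a) If the components of members of $\mathcal G$ have a bounded number of nodes, then tables with $L_S(\theta)\ge\sup L_S-2^{-k}$ can be found in time polynomial in $D(G)$, $m$ and $k$.*

*(b) Otherwise, no polynomial-time algorithm always finds tables with $L_S(\theta)\ge\sup L_S-1$ for structures in $\mathcal G$, unless NP ⊆ P/poly. If a connected member with $x$ nodes can be constructed in time polynomial in $x$, the task is NP-hard.*

*Proof.* (a) Each query depends only on the tables in the component of its query variable, so the components can be optimized separately. Within one component, the product of the query probabilities is a ratio $F_1/F_2$ of integer polynomials in a bounded number of parameters. These polynomials have degree $O(m)$ and can be expanded in polynomial time. Moreover $F_2>0$ on the open unit cube, and the supremum of the ratio lies in $[2^{-m},1]$.

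For a fixed number of variables, cylindrical algebraic decomposition [Col75] decides in polynomial time whether a system of strict polynomial inequalities has a solution. If it does, the decomposition supplies a rational solution from a full-dimensional cell. Apply this to $F_1>\tau F_2$ on the open cube, and bisect on $\tau$. After $O(m+k+\log D(G))$ steps, the component's score is within $2^{-k}/D(G)$ of its supremum. Summing over the components proves (a).

(b) For each $x\ge2$, the class has a connected member with exactly $x$ nodes. Put $j=\lceil\log_2x\rceil$. If no node of this member has more than $j$ parents, its size is between $x$ and $2x^2$. Otherwise, some node and $j$ of its parents induce a connected member of size between $2^j\ge x$ and $2^{j+1}\le4x$.

So $\mathcal G$ has a connected member of size between $x$ and $2x^2$. Take $x=\ell^c$, and use this member in Theorem 2. It depends only on $\ell$, so it can be supplied as polynomial advice. Under the additional hypothesis, it can be computed. ∎

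## 6 Conclusions

**Future Work:** The gap in Theorem 2 is only $1/m$ in the average score, so particular structures, such as chains, may still admit useful approximations. The proof of Theorem 1 uses some queries with long lists of evidence. Example 1 gives a constant gap with three observations per query, but we do not know the best constant there. Our classification concerns binary variables, and larger domains remain to be treated. Finally, all our samples are adversarial, so the results do not conflict with the good empirical behavior of gradient ascent reported in [ZG99, GSSZ05]. It would be useful to know which properties of a query distribution explain that behavior.

**Contributions:** Maximizing conditional likelihood was known to be NP-hard when exact answers are required and the structure is chosen by the reduction. We have shown that, already for binary naive Bayes nets and samples that can be fit almost perfectly, an efficient learner can guarantee an advantage of order $m^{-2}$ over a coin, and that no better exponent is possible unless P = NP. We have also shown that every large connected structure is hard. Under standard complexity assumptions, a class of structures closed under deleting nodes is therefore tractable only when its components are bounded.
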